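\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\lo}{\underline{\mu}}
\newcommand{\hi}{\overline{\mu}}
\newcommand{\lb}{\bar{\lambda}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Transparent Tagging under Binary Misdetection: A Short Proof of Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
A social network platform tags posts using an imperfect detector, and a content provider chooses a hidden effort in view of the reputation that the tags will bring. Yang, Li, and Zhu showed that the platform does best by publishing the detector's reading, which supports the largest implementable effort. Their setting has a binary state, a binary detector whose error rates sum to less than one, a smooth convex effort cost, and a reputation equal to the user's belief. The platform's utility is convex and non-decreasing in that belief, and the platform selects among equilibria. We give a short, self-contained proof of their theorem. Every belief is a weighted average of the two beliefs produced by transparent tagging. This identity bounds the provider's effort, and one pointwise inequality then compares every policy and effort with the optimum. The proof allows any set of tags and uses no derivative of the platform's utility. It also shows that the optimum is essentially unique unless all feasible choices give the same payoff.
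\end{abstract}
\begin{IEEEkeywords}
Misinformation, Bayesian persuasion, moral hazard, perfect Bayesian equilibrium.
\end{IEEEkeywords}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

A social network platform (SNP) cannot dictate how carefully a content provider checks a post. It can, however, attach a tag to the post. The tag shapes users' comments, and the comments make the provider's reputation. A tagging policy therefore affects both what users believe and how much authentic content is produced.

Yang, Li, and Zhu \cite{YLZ24} study this interaction when the SNP observes authenticity only through a noisy binary detector. Their main result \cite[Theorem 2]{YLZ24} concerns an SNP whose utility is convex and non-decreasing in the user's belief. It states that fully informative tagging is optimal and induces the largest implementable effort $\lb$.

Their proof first moves the problem to distributions over beliefs and determines which beliefs and efforts are feasible. It then drops the provider's incentive constraint, solves the relaxed problem at each effort by the theory of \cite{KG11}, and differentiates the relaxed value with respect to effort. Finally, it shows that the relaxation is tight at $\lb$.

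We work instead with the user's belief $q$ about the \emph{detector's reading}. The belief about the post is a weighted average of two numbers with weights $1-q$ and $q$. Both numbers increase with effort, so we can replace them by their values at $\lb$ and keep the weights. Convexity then bounds the SNP's utility by an affine function of $q$, and the mean of $q$ does not depend on the policy. \textbf{The contributions} are as follows, all within the binary model of Section~\ref{sec:model}.
\begin{itemize}
\item We prove the theorem of \cite{YLZ24} from Bayes' rule, the intermediate value theorem, and the definition of convexity. No change to belief space, relaxed problem, or derivative of a value function is needed.
\item The same inequality identifies all optimal policies and bounds from below the loss caused by lower effort.
\item We make the definition of $\lb$ precise. Its defining equation can have several positive roots, and the largest must be taken. The implementable efforts need not form an interval, and our proof does not require them to.
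\end{itemize}

\section{Literature Review}

Bayesian persuasion originates with Kamenica and Gentzkow \cite{KG11}, who show among other things that a sender with convex utility benefits from disclosure. Boleslavsky and Kim \cite{BK} add an agent whose hidden effort determines the prior. Yang, Li, and Zhu apply this three-player game to misinformation, first with a perfect detector and a different sender utility \cite{YLZ23}, and then with misdetection \cite{YLZ24}. Hossain et al.\ \cite{HMCG} also study a platform that persuades through an imperfect classifier.

The effect of garbled information on reputational incentives is a classical subject \cite{DJT99}. Saeedi and Shourideh \cite{SS} describe incentives through the agent's expected reward given the intermediary's observation, and note that a rating can only average the full-information rewards. Under a monotone likelihood ratio condition, they show that full disclosure maximizes effort among monotone ratings. Our quantities $m_0,m_1$ are their interim prices, and our effort bound is a binary instance of the same averaging idea.

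The closest work is \cite{YLZ24}, which contains the only earlier proof of the theorem that we know. The theorem, the two extreme beliefs, and the plan of bounding effort before payoff all come from there. Our effort bound is the necessity half of their Proposition~4, extended to arbitrary tags. Comparing random variables by an average followed by an upward shift is also standard in the theory of the increasing convex order \cite[Section 4.A]{ShSh}. The simplification here is to derive both the effort bound and the payoff bound from the single identity \eqref{eq:key}. No result from these works is used in our proofs.

\section{Tagging under Misdetection: The Persuasion Model}\label{sec:model}

\subsection{The Binary-State Game}

The SNP (sender) commits to a tagging policy. The provider (agent) then privately chooses an effort $\lambda\in[0,1]$ at cost $c(\lambda)$. The post is authentic ($\omega=1$) with probability $\lambda$ and is misinformation ($\omega=0$) otherwise. The detector returns a reading $\omega'\in\{0,1\}$ with
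\[
\Prob(\omega'=1\mid\omega=0)=\varepsilon_0,\qquad
\Prob(\omega'=0\mid\omega=1)=\varepsilon_1 .
\]
The assumptions are those of \cite{YLZ24}.

\begin{assumption}\label{as:eps}
$\varepsilon_0,\varepsilon_1\ge0$ and $D:=1-\varepsilon_0-\varepsilon_1>0$.
\end{assumption}

\begin{assumption}\label{as:cost}
The cost $c\in C^2[0,1]$ is strictly increasing and convex, with $c(0)=c'(0)=0$ and $c'(1)>1$.
\end{assumption}

The probability of the reading $1$ is thus
\[
p(\lambda)=\varepsilon_0+D\lambda .
\]
A policy $\pi$ is a pair of probability distributions $\pi(\cdot|0),\pi(\cdot|1)$ on an arbitrary measurable set of tags. The tag $\sigma$ is drawn from $\pi(\cdot|\omega')$, independently of $\omega$ given $\omega'$. The policy is \emph{fully informative} if the tag determines the reading, that is, if the two distributions are mutually singular. The \emph{transparent} policy $\overline{\pi}$ is the case $\sigma=\omega'$.

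The user (receiver) sees the tag and forms the belief $\mu=\Prob(\omega=1\mid\sigma)$, computed at the equilibrium effort. As in \cite[Appendix B]{YLZ24}, $\mu=0$ for every tag when that effort is $0$.

\textbf{The Agent's Utility.} The agent receives $\mu$ and pays the cost of effort. In \cite{YLZ24}, this reward is the limiting share of positive comments in a branching process. The process serves only to specify payoffs, and the theorem concerns the resulting game.

\textbf{The Sender's Utility.} The sender receives $v_S(\mu)$ for a function $v_S:[0,1]\to\mathbb{R}$. The leading example in \cite{YLZ24} is $v_S(\mu)=\mu^2$.

\subsection{Perfect Bayesian Equilibrium}

Fix $\pi$ and the beliefs induced by an effort $\lambda$. Let $m_j=\int\mu\,d\pi(\cdot|j)$ be the agent's expected reward after reading $j$. An agent who actually exerts $\ell$ earns
\[
m_0+p(\ell)(m_1-m_0)-c(\ell).
\]
This is concave in $\ell$, with derivative $D(m_1-m_0)-c'(\ell)$. The derivative is negative at $\ell=1$, so effort $1$ is never a best response. If $\lambda=0$, then $m_0=m_1=0$ and the derivative vanishes at $\ell=0$. Hence $\lambda$ is a best response to the beliefs it induces exactly when $\lambda<1$ and
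\begin{equation}\label{eq:ic}
c'(\lambda)=D(m_1-m_0).
\end{equation}
We then call $(\pi,\lambda)$ \emph{feasible} and say that $\pi$ \emph{implements} $\lambda$. The sender selects among equilibria, so the sender's problem \cite[Eq.~(15)]{YLZ24} is
\begin{equation}\label{eq:sender}
\max_{(\pi,\lambda)\ \text{feasible}} V(\pi,\lambda),\qquad V(\pi,\lambda):=\E[v_S(\mu)].
\end{equation}
The Appendix checks that \eqref{eq:sender} also covers the belief-space form of the problem used in \cite{YLZ24}.

\section{Perfect Bayesian Equilibrium Characterization: A Direct Approach}

\subsection{Feasible Posterior Beliefs}

For $0<\lambda<1$, put $t=(1-\lambda)/\lambda$. A user who saw the reading would hold one of the beliefs
\begin{align*}
\lo_\lambda&=\Prob(\omega=1\mid\omega'=0)=\frac{\varepsilon_1}{\varepsilon_1+(1-\varepsilon_0)t},\\
\hi_\lambda&=\Prob(\omega=1\mid\omega'=1)=\frac{1-\varepsilon_1}{1-\varepsilon_1+\varepsilon_0t}.
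\end{align*}
Both are continuous in $\lambda$, and both are non-decreasing because $t$ decreases. Also $\lo_\lambda<\hi_\lambda$, because $(1-\varepsilon_0)(1-\varepsilon_1)-\varepsilon_0\varepsilon_1=D>0$. We set $\lo_0=\hi_0=0$, which keeps both functions non-decreasing on $[0,1)$.

Under any policy, let $q=\Prob(\omega'=1\mid\sigma)$. Given $\omega'$, the tag is independent of $\omega$. The law of total probability therefore gives, almost surely,
\begin{equation}\label{eq:key}
\mu=(1-q)\,\lo_\lambda+q\,\hi_\lambda,\qquad \E[q]=p(\lambda).
\end{equation}
For $0<\lambda<1$ both readings have positive probability, so the first identity holds almost surely under each of $\pi(\cdot|0)$ and $\pi(\cdot|1)$. For $\lambda=0$ it reads $0=0$.

\subsection{Implementable Effort}

On $[0,1)$ define
\[
h(\lambda)=c'(\lambda)-D(\hi_\lambda-\lo_\lambda).
\]
This function vanishes at $0$ and is continuous on $(0,1)$. It is positive near $1$, since $h\ge c'-1$. It therefore has a \emph{largest zero} $\lb$, and $h>0$ on $(\lb,1)$ by the intermediate value theorem. The equation $h(\lb)=0$ is the one that defines $\lb$ in \cite{YLZ24}.

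\begin{proposition}[Maximum Effort]\label{prop:effort}
Under Assumptions~\ref{as:eps} and~\ref{as:cost}, every feasible pair has $\lambda\le\lb$, and $(\overline{\pi},\lb)$ is feasible. If $\lb>0$, a policy implements $\lb$ if and only if it is fully informative.
\end{proposition}

\begin{proof}
By \eqref{eq:key}, $\mu\in[\lo_\lambda,\hi_\lambda]$, so
\begin{equation}\label{eq:spread}
m_1-m_0\le\hi_\lambda-\lo_\lambda .
\end{equation}
For a feasible pair, \eqref{eq:ic} now gives $h(\lambda)\le0$, and hence $\lambda\le\lb$.

At $\lambda=\lb$, condition \eqref{eq:ic} says exactly that \eqref{eq:spread} is an equality. If $\lb=0$, both sides vanish for every policy. If $\lb>0$, equality means that $q=1$ almost surely after reading $1$ and $q=0$ almost surely after reading $0$. This holds precisely when the tag determines the reading.
\end{proof}

\subsection{The Optimal Tagging Policy}

Write $v_0=v_S(\lo_{\lb})$ and $v_1=v_S(\hi_{\lb})$. The following is Theorem~2 of \cite{YLZ24}.

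\begin{theorem}[Optimality of Transparent Tagging]\label{thm:main}
Let Assumptions~\ref{as:eps} and~\ref{as:cost} hold, and let $v_S$ be convex and non-decreasing. Then the fully informative policy $\overline{\pi}$, together with the effort $\lb$, solves the sender's problem \eqref{eq:sender}.
\end{theorem}

\begin{proof}
Let $(\pi,\lambda)$ be feasible, so that $\lambda\le\lb$. By \eqref{eq:key}, $\mu\le(1-q)\lo_{\lb}+q\hi_{\lb}$. Since $v_S$ is non-decreasing and convex,
\[
v_S(\mu)\le(1-q)v_0+qv_1 .
\]
Taking expectations and using $v_0\le v_1$, we obtain
\begin{equation}\label{eq:chain}
\begin{aligned}
V(\pi,\lambda)&\le v_0+p(\lambda)(v_1-v_0)\\
&\le v_0+p(\lb)(v_1-v_0)=V(\overline{\pi},\lb).
\end{aligned}
\end{equation}
The pair $(\overline{\pi},\lb)$ is feasible by Proposition~\ref{prop:effort}.
\end{proof}

The same inequality determines when no other choice is optimal.

\begin{corollary}[Uniqueness]\label{cor:unique}
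Assume the hypotheses of Theorem~\ref{thm:main}.
\begin{enumerate}
\item[i)] If $v_1>v_0$, the optimal pairs are exactly the pairs $(\pi,\lb)$ with $\pi$ fully informative. A feasible pair with effort $\lambda$ falls short of the optimum by at least $D(\lb-\lambda)(v_1-v_0)$.
\item[ii)] If $v_1=v_0$, all feasible pairs give the same payoff.
\end{enumerate}
\end{corollary}

\begin{proof}
i) The stated loss is the gap in the second inequality of \eqref{eq:chain}, so an optimal pair has $\lambda=\lb$. Since $v_1>v_0$ forces $\lb>0$, its policy is fully informative by Proposition~\ref{prop:effort}. Conversely, every fully informative policy implements $\lb$ and has $q=\omega'$, so it has the same payoff as $\overline{\pi}$.

ii) The beliefs of every feasible pair lie in $[0,\hi_{\lb}]$. If $\lb=0$, this is a single point. Otherwise $v_S$ takes equal values at $\lo_{\lb}<\hi_{\lb}$. A convex non-decreasing function with this property is constant on $[0,\hi_{\lb}]$.
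\end{proof}

In particular, case i) applies to $v_S(\mu)=\mu^2$ whenever $\lb>0$.

\section{Numerical Examples}

The examples illustrate the definition of $\lb$ and are not needed for the proof. Both use the identity
\[
\hi_\lambda-\lo_\lambda=\frac{D\lambda(1-\lambda)}{p(\lambda)(1-p(\lambda))},\qquad 0<\lambda<1,
\]
which follows from $\hi_\lambda=\lambda(1-\varepsilon_1)/p(\lambda)$ and $\lo_\lambda=\lambda\varepsilon_1/(1-p(\lambda))$.

\subsection{Quadratic Cost}

Let $c(\lambda)=k\lambda^2$ with $k>1/2$. The positive zeros of $h$ are the roots in $(0,1)$ of
\[
2k\,p(\lambda)(1-p(\lambda))=D^2(1-\lambda).
\]
For $k=0.6$ and $k=1$, the error rates $(\varepsilon_0,\varepsilon_1)=(0.05,0.05)$ give $\lb\approx0.66$ and $0.40$. The rates $(0.15,0.20)$ give $\lb\approx0.34$ and $0.14$. These agree with \cite[Table 1]{YLZ24}.

\subsection{Several Positive Roots}

Let $\varepsilon_0=\varepsilon_1=1/4$, $c(0)=0$, and
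\[
c'(\lambda)=\lambda^5+\tfrac15\bigl(1+(2\lambda-1)^5\bigr).
\]
Assumption~\ref{as:cost} holds, since $c''>0$, $c'(0)=0$, and $c'(1)=7/5$. Here $p(1-p)\ge3/16$, so $h(\lambda)\ge c'(\lambda)-4\lambda/3$. As $c''(0)=2$, we have $h>0$ for small positive $\lambda$. On the other hand, $h(1/2)=-3/160$. Thus $h$ has a zero in $(0,1/2)$, and $\lb>1/2$.

Every feasible pair has $h(\lambda)\le0$, so small positive efforts cannot be implemented by any policy. The assertion in \cite[Proposition 4]{YLZ24} that all of $[0,\lb]$ is implementable therefore needs a further hypothesis on $c$. Theorem~\ref{thm:main} is unaffected. By Corollary~\ref{cor:unique}, however, it would be false for strictly increasing $v_S$ if $\lb$ were taken to be a smaller root.

\section{Conclusion}

In the binary model, every tagging policy averages the two beliefs that the detector itself would produce. Averaging cannot widen the reputational gap that motivates the provider, so no policy supports more effort than transparent tagging. Neither averaging nor lower effort can help an SNP with convex non-decreasing utility. These two consequences of \eqref{eq:key} prove the theorem of Yang, Li, and Zhu.

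\appendix[The Belief-Space Form of the Sender's Problem]

In \cite[Sections 5.1--5.2]{YLZ24}, the sender chooses an effort $\lambda$ and a distribution $\tau$ on $[\lo_\lambda,\hi_\lambda]$ with mean $\lambda$. For $0<\lambda<1$, the incentive constraint is
\[
\E_\tau\Bigl[\mu\Bigl(\frac{\mu}{\lambda}-\frac{1-\mu}{1-\lambda}\Bigr)\Bigr]=c'(\lambda).
\]
Every such $\tau$ comes from a policy. To see this, draw $\sigma$ from $\tau$ and let $\omega'=1$ with probability $(\sigma-\lo_\lambda)/(\hi_\lambda-\lo_\lambda)$. Then let $\omega=1$ with probability $\hi_\lambda$ if $\omega'=1$, and with probability $\lo_\lambda$ otherwise.

Since $\lambda=(1-p(\lambda))\lo_\lambda+p(\lambda)\hi_\lambda$, we have $\Prob(\omega'=1)=p(\lambda)$. Hence $(\omega,\omega')$ has the law prescribed in Section~\ref{sec:model}. The conditional laws of $\sigma$ given $\omega'$ form a policy whose belief is $\mu=\sigma$.

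For any policy, Bayes' rule shows that the left side of the constraint equals
\[
\E[\mu\mid\omega=1]-\E[\mu\mid\omega=0]=D(m_1-m_0),
\]
so the constraint is \eqref{eq:ic}. Conversely, by \eqref{eq:key}, the belief of any policy has mean $\lambda$ and lies in $[\lo_\lambda,\hi_\lambda]$. At $\lambda=0$ the belief is $0$ in both forms. The two problems therefore have the same feasible efforts and payoffs.

\end{document}
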